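# A Cross Entropy based Stochastic Approximation Algorithm that Attains the Goemans–Williamson Ratio and Finds Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove worst-case polynomial time guarantees for the Gaussian Cross Entropy (CE) method on problems with exponentially many local optima. We take the single-sample CE recursions of Joseph and Bhatnagar and give the threshold a large step-size and the model a small one. On an even objective, the mean then stays near the origin while the covariance approaches a first-order stationary point over the whole positive semidefinite cone. Using only cut values, the algorithm attains every ratio below the Goemans–Williamson constant 0.878… for Max-Cut on every weighted graph. With other parameter values it finds an exact minimum $s$–$t$ cut, in time polynomial in the size and the total integer weight of the graph. It also attains the optimal constant for the $\ell_p$ Grothendieck problem. The same guarantees hold for the Monte-Carlo CE method when its scores are sufficiently noisy.

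## 1 Introduction and Preliminaries

In this paper, we consider the maximization of
$$\mathcal H(z)=\mathbb E_\omega[H(z,\omega)],\qquad z\in\mathbb R^k,$$
when the only available information is the value $H(z,\omega)$ at a chosen $z$ and a fresh random $\omega$. In Reinforcement Learning (RL), $z$ may parametrize a value function or a policy, and $\omega$ is a simulated episode.

The *Cross Entropy (CE) method* [3, 4] draws candidates from a probability model and refits the model to the best of them, called the *elite*. Joseph and Bhatnagar [1] turned its Gaussian version into a stochastic approximation algorithm and applied it to linear value prediction. That problem is convex. They expected the real benefit to appear in non-linear problems, where gradient search stops at local optima. This raises a basic question: *what does the CE method guarantee in polynomial time on a multi-modal problem, beyond what local optimality guarantees?*

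The traditional test problem for CE is *Max-Cut* [3]. A cut that no single vertex move improves may have only half the optimal weight: take $K_{2n,2n}$ and halve each side. Semidefinite programming (SDP) does better. Let $\mathcal E$ be the set of $k\times k$ correlation matrices. If $z$ is a centered Gaussian vector with correlation matrix $R$, then
$$\mathbb E[\operatorname{sgn}z_i\operatorname{sgn}z_j]=\tfrac2\pi\arcsin R_{ij}.\tag{1}$$
The guarantees of Goemans and Williamson [14] and of Nesterov [15] come from (1) and, respectively, the inequalities
$$\frac{\arccos r}{\pi}\ge\alpha_{\rm GW}\frac{1-r}2\quad(|r|\le1),\qquad \sum_{i,j}Q_{ij}\arcsin R_{ij}\ge\sum_{i,j}Q_{ij}R_{ij}\quad(Q\succeq0,\ R\in\mathcal E),\tag{2}$$
where $\alpha_{\rm GW}=0.878\ldots$ This ratio is optimal under the Unique Games Conjecture [18], and a recent preprint [19] states that improving it is NP-hard. Improving Nesterov's ratio $2/\pi$ is NP-hard [20].

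Existing analyses of model based search are mainly of two kinds: $(i)$ asymptotic results for general objectives, and $(ii)$ rates for convex objectives, special test functions or neighbourhoods of local optima. Table 1 lists examples. Natural evolution strategies have also been tested numerically on Max-Cut [13]. We know of no earlier polynomial time guarantee above $1/2$ for a CE method on general graphs.

| Analysis | Objective | Guarantee |
|---|---|---|
| Discrete CE [5], model reference adaptive search [6] | general | asymptotic |
| Stochastic approximation CE [1, 2, 7] | quadratic or general | asymptotic, with hypotheses on the limiting ODE |
| Runtime of discrete CE [8] | special test functions | polynomial time |
| Evolution strategies [10, 11] | convex quadratic, or near a local optimum | convergence rates |
| This paper | worst-case multi-modal classes | SDP ratios or exact optimum, in polynomial time |

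*Table 1: Guarantees for model based search.*

#### Our Contributions

Theorem 1 shows that, under weak selection, the CE covariance reaches a semidefinite optimality condition in polynomial time. It has the following consequences.

1. CE attains the ratio $\alpha_{\rm GW}-\epsilon$ for weighted Max-Cut and $2/\pi-\epsilon$ for positive semidefinite quadratic forms on the cube (Theorem 2).
2. CE finds the *global* optimum of minimum $s$–$t$ cut problems, even after unknown sign changes of the variables (Theorem 3). Here the expected objective is not concave in the covariance, and we prove that it has no bad stationary points.
3. On $z^\top Qz-\sum_iz_i^4$, CE reaches $1/3$ of the global maximum. Strict local maxima can be close to $1/9$ of it, and any ratio above $1/3$ is NP-hard. The result extends to every power $p>2$ (Theorem 4).
4. For value prediction with a squared linear architecture, the model yields a predictor as accurate as the globally best weight vector (Theorem 5).

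These results concern the power of a generic heuristic, which never sees the graph and calls no SDP or flow routine. They do not improve the running times of specialized algorithms.

Several ingredients are known. The recursions and the mixture distribution are from [1]. The natural gradient view of such recursions is developed in [7, 9], and regularized Gaussian search is studied in [12]. Our treatment of the threshold follows the theory of sigma-delta modulation [22]. The convex programs that appear in Theorems 2, 4 and 5 are those of [14, 15], [16] and [25].

## 2 Proposed Algorithm

### 2.1 Summary of Notation

A model is a pair $\theta=(\mu,\Sigma)$ with $\Sigma\succ0$. Its Gaussian density is $f_\theta$, its expectation is $\mathbb E_\theta$, and $\Lambda=\Sigma^{-1}$. The initial model is $\theta_0=(0,\mathbb I)$, and the mixture with weight $\lambda$ is $\widehat f_\theta=(1-\lambda)f_\theta+\lambda f_{\theta_0}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Put
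$$\psi(z,\theta)=\big(z-\mu,\ (z-\mu)(z-\mu)^\top-\Sigma\big),\qquad F(\theta)=\mathbb E_\theta[\mathcal H],\qquad G(\theta)=\nabla_\Sigma F(\theta).$$

⊛ **Assumption (A1):** $\mathcal H$ is twice continuously differentiable and $\mathcal H(-z)=\mathcal H(z)$.

⊛ **Assumption (A2):** For a fixed $p$ and a known $B\ge1$, both $|H(z,\omega)|$ and $\|\nabla^2\mathcal H(z)\|$ are at most $B(1+|z|)^p$. Also $\mathcal H(z)\le B-|z|^2/B$.

Differentiating the Gaussian density and integrating by parts gives the standard identities [24]
$$\mathbb E_\theta[\mathcal H\psi]=(\Sigma\nabla_\mu F,\ 2\Sigma G\Sigma),\qquad 2G=\nabla^2_\mu F=\mathbb E_\theta[\nabla^2\mathcal H].\tag{3}$$

### 2.2 Background: The CE Method

The Monte-Carlo version selects its elite by order statistics. We use the smoothed form, with the covariance centered at the current mean. Fix integers $1\le n_e<n$ and let $\rho=n_e/n$.

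> **Algorithm 1 (Monte-Carlo CE with noisy scores).** Starting from $\theta_0$, repeat:
> 1. Draw $z_1,\dots,z_n$ independently from $\widehat f_\theta$.
> 2. Give $z_i$ the score $H(z_i,\omega_i)+N\xi_i$, where the $\xi_i$ are independent standard normals.
> 3. Let $E$ index the $n_e$ highest scores, and set $\theta\leftarrow\theta+\frac{\alpha}{n_e}\sum_{i\in E}\psi(z_i,\theta)$.

For large $N$, selection is *weak*: the chance of joining the elite is almost affine in the objective value. Our analysis needs this property. The next algorithm obtains it without adding noise to the scores.

### 2.3 Proposed Algorithm (Stochastic CE with a Sweeping Threshold)

> **Algorithm 2.** Start from $\theta_0$ and $\gamma_0=0$. For $t=0,1,\dots$:
> 1. Draw $z_t\sim\widehat f_{\theta_t}$, observe $H_t=H(z_t,\omega_t)$, and let $I_t=\mathbf 1\{H_t\ge\gamma_t\}$.
> 2. **[Threshold]** $\gamma_{t+1}=\gamma_t+\beta(I_t-\rho)$.
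> 3. **[Model]** $\theta_{t+1}=\theta_t+\alpha I_t\,\psi(z_t,\theta_t)$.

**1. Recursions.** These are the quantile, mean and covariance recursions of [1], with unit weights on the elite. The tracked moments serve directly as the model.

**2. Threshold.** In [1], the threshold step-size decays and $\gamma_t$ tracks a quantile. We keep $\beta$ large. A fraction $\rho$ of the candidates is still accepted, but the threshold now sweeps across the range of the objective.

⊛ **Assumption (A3):** In Algorithm 2, $\rho\in(0,1)$ is a fixed quadratic irrational, for instance $(\sqrt2-1)/4\approx0.104$.

The continued fraction denominators of such a $\rho$ have bounded consecutive ratios. So one of them, say $m$, satisfies $N^2\le m=O(N^2)$.

**3. Learning rates.** Both algorithms are governed by a large number $N$ and a small number $\kappa$, chosen in Section 3. We group the iterations into *rounds*, each with an effective step-size $\eta$ of order $N^{-3}$.

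| | $\alpha$ | $\beta$ | $\lambda$ | Iterations per round | $\eta$ |
|---|---|---|---|---|---|
| Algorithm 1 | $N^{-2}$ | – | $c\kappa/(\rho N)$ | $1$ | $c\alpha/(\rho N)$ |
| Algorithm 2 | $N^{-4}$ | $N$ | $\kappa/(\rho N)$ | $m$ | $\alpha m/\beta$ |

Here $c>0$ is $1/n$ times the expected sum of the $n_e$ largest among $n$ independent standard normals.

**4. Output.** We run $\bar\jmath=\lceil T_0/\eta\rceil$ rounds, with $T_0$ given in Section 3, and return the model at the start of a uniformly random round.

The threshold has an exact description. Let $w_t\in[-\rho,1-\rho)$ be congruent to $-t\rho$ modulo $1$, and define
$$J_t=\mathbf 1\{w_t<0\},\qquad d(w,y)=\mathbf 1\{w\le y/\beta\}-\mathbf 1\{w<0\},\qquad d_t=d(w_t,H_t),\qquad d_{-1}=0.$$
Let $\rho_0=\frac12\min(\rho,1-\rho)$.

**Proposition 1.** *As long as $|H_t|<\rho_0\beta$, we have $I_t=J_t-d_{t-1}+d_t$. Moreover, over any $m$ consecutive times and for any $|y|<\rho_0\beta$,*
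$$\Big|\sum_tJ_t-m\rho\Big|\le2,\qquad\Big|\sum_td(w_t,y)-\frac{my}\beta\Big|\le2.\tag{4}$$

*Proof.* Note that $w_{t+1}=w_t-\rho+J_t$. Assume inductively that $\gamma_t/\beta=w_t+d_{t-1}$.

- If $d_{t-1}=0$, then $I_t=J_t+d_t$ by definition.
- If $d_{t-1}=1$, then $w_{t-1}\in[0,\rho_0)$. Hence $w_t<-\rho_0$ and $\gamma_t/\beta>\rho_0$, so $(I_t,J_t,d_t)=(0,1,0)$.
- If $d_{t-1}=-1$, then $w_{t-1}\in(-\rho_0,0)$. Hence $w_t>\rho_0$ and $\gamma_t/\beta<-\rho_0$, so $(I_t,J_t,d_t)=(1,0,0)$.

The identity holds in each case, and it gives $\gamma_{t+1}/\beta=w_{t+1}+d_t$.

By the Denjoy–Koksma inequality [23], the number of visits of $m$ consecutive $w_t$ to an interval differs from $m$ times its length by at most $2$. The function $d(\cdot,y)$ is $\operatorname{sgn}y$ times the indicator of an interval of length $|y|/\beta$. This proves (4). ∎

## 3 Convergence Analysis

We call a model $(\mu,\Sigma)$ *$\epsilon$-stationary* if $\mu^\top\Lambda\mu\le\epsilon^2$, $|F(\mu,\Sigma)-F(0,\Sigma)|\le\epsilon$, and
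$$\langle G(0,\Sigma),\Sigma'-\Sigma\rangle\le\epsilon(1+\operatorname{tr}\Sigma')\qquad\text{for every }\Sigma'\succeq0.\tag{5}$$
Condition (5) also covers directions in which the model has almost no variance. The mixture distribution is what enforces it there.

We will show that both algorithms follow the vector field
$$b(\theta)=\mathbb E_\theta[\mathcal H\psi]+\kappa\,\mathbb E_{\theta_0}[\psi]=\big(\Sigma\nabla_\mu F-\kappa\mu,\ \ 2\Sigma G\Sigma+\kappa(\mathbb I+\mu\mu^\top-\Sigma)\big),$$
where $\psi=\psi(\cdot,\theta)$. Our two Lyapunov functions are
$$L(\Sigma)=B-F(0,\Sigma)+\tfrac\kappa2(\operatorname{tr}\Lambda+\log\det\Sigma-k),\qquad W(\theta)=|\Lambda\mu|^2.$$

**Constants.** Fix $\epsilon,\delta\in(0,1)$. Let $L_0=1+B+B\,\mathbb E_{\theta_0}(1+|z|)^p$, so that $L(\mathbb I)\le L_0-1$, and let $L_1=4L_0/\delta$. By (A2) and (3), there is a polynomially bounded $K_0\ge BL_1$ such that $\|G(0,\Sigma)\|\le K_0$ whenever $\operatorname{tr}\Sigma\le BL_1$. Set
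$$\kappa=\frac{\epsilon^2}{4k^2(K_0+1)},\qquad K_1=2\max\Big(BL_1,\ 2+\frac{4L_1}\kappa\Big),\qquad T_0=\frac{2K_1^2L_0}{\delta\kappa^2}.$$
We have $B-F(0,\Sigma)\ge\operatorname{tr}\Sigma/B$ and $x-\log x-1\ge\max(0,x/2-1)$. Hence $L\ge0$, and
$$L(\Sigma)\le L_1\quad\Longrightarrow\quad\operatorname{tr}\Sigma\le BL_1,\quad \tfrac2{K_1}\mathbb I\preceq\Sigma\preceq\tfrac{K_1}2\mathbb I.\tag{6}$$
Define
$$\mathcal D=\{L\le L_1,\ W\le N^{-3/4}\},\qquad\Theta=\{|\mu|\le1,\ K_1^{-1}\mathbb I\preceq\Sigma\preceq K_1\mathbb I\}.$$

**Notation.** $\tilde O(x)$ denotes a quantity of norm at most $x(\log N)^{O(1)}\operatorname{poly}(k,B,1/\epsilon,1/\delta)$. The polynomials and the implied constants depend only on $p,\rho,n$. Throughout, $N$ exceeds a sufficiently large polynomial of this kind.

By (6), the convex set $\Theta$ contains a neighbourhood of $\mathcal D$ of inverse polynomial radius. On $\Theta$, the derivatives of $F$, $L$ and $W$ up to order three are $\tilde O(1)$. For $F$, this follows by differentiating the density.

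**Truncation.** Each candidate has the form $\zeta$ or $\mu+\Sigma^{1/2}\zeta$, with $\zeta$ standard normal. We analyze the *truncated run*, in which $\zeta$ is replaced by $0$ whenever $|\zeta|>\sqrt k+\log N$. This event has probability at most $e^{-(\log N)^2/2}$. There are $\tilde O(N^5)$ candidates, so the two runs coincide with probability at least $1-\delta/4$.

While the model is in $\Theta$, the truncated run has $H=\tilde O(1)$ and $\psi=\tilde O(1)$. By the Cauchy–Schwarz inequality, the truncation event contributes $\tilde O(N^{-10})$ to each expectation below. We absorb it into the error terms.

**Lemma 1.** *Suppose that the current round and all earlier rounds start in $\mathcal D$. Let $\theta$ be the current model and $\Delta$ its increment over the round. Then, conditionally on the past,*
$$\Delta=\tilde O(N^{-2}),\qquad\mathbb E[\Delta]=\eta\big(b(\theta)+\tilde O(N^{-1})\big).$$

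*Proof.* Each iteration in $\Theta$ moves the model by $\tilde O(\alpha)$. By induction, the whole round stays in $\Theta$, and the first bound follows.

*Algorithm 1.* Let $P(y)$ be the probability that $y_1+\xi_1$ is among the $n_e$ largest of the numbers $y_i+\xi_i$. As a Gaussian convolution of an indicator, $P$ has bounded second derivatives. Also $P(0)=\rho$, and differentiating the density gives $\partial_1P(0)=c$. Thus
$$P(y)=\rho+cy_1+c'\sum_{i\ge2}y_i+O(|y|^2)$$
for a constant $c'$. Take $y_i=H(z_i,\omega_i)/N$. The candidates are independent, and $\psi(z_1,\theta)$ has mean $\lambda\mathbb E_{\theta_0}[\psi]$, where $\lambda=O(1/N)$. Therefore
$$\mathbb E[\Delta]=\frac\alpha\rho\,\mathbb E[P(y)\psi(z_1,\theta)]=\frac\alpha\rho\Big(\rho\lambda\,\mathbb E_{\theta_0}[\psi]+\frac cN\mathbb E_\theta[\mathcal H\psi]+\tilde O(N^{-2})\Big).$$
This is the claim.

*Algorithm 2.* Proposition 1 applies, since $H_t=\tilde O(1)$ and $\beta=N$. The conditional mean of $I_t\psi(z_t,\theta_t)$ is therefore
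$$(J_t-d_{t-1})\,\lambda\,\mathbb E_{\theta_0}[\psi(\cdot,\theta_t)]+\int\mathbb E_\omega\big[d(w_t,H(z,\omega))\big]\,\psi(z,\theta_t)\,\widehat f_{\theta_t}(z)\,dz.$$
Because $|d|\le1$, both terms are $\tilde O(1)$-Lipschitz in $\theta_t\in\Theta$. Replacing $\theta_t$ by $\theta$ changes their sum over the round by $m\,\tilde O(N^{-2})=\tilde O(1)$.

A nonzero $d_{t-1}$ requires $|w_{t-1}|=\tilde O(1/N)$. By the interval count in the proof of Proposition 1, this happens $\tilde O(N)$ times in a round. So (4) shows that the first terms sum to $\lambda\rho m\,\mathbb E_{\theta_0}[\psi]+\tilde O(1)$.

Applying (4) inside the integral, the second terms sum to
$$\frac m\beta\int\mathcal H\psi\widehat f_\theta\,dz+\tilde O(1)=\frac m\beta\,\mathbb E_\theta[\mathcal H\psi]+\tilde O(1).$$
Since $\lambda\rho=\kappa/\beta$, we obtain $\mathbb E[\Delta]=\alpha\big(\frac m\beta b(\theta)+\tilde O(1)\big)$. Finally, $m/\beta\ge N$. ∎

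The next lemma explains why the model does not collapse onto a local optimum. In the coordinate $\Lambda\mu$, the force that breaks the symmetry has no linear part.

**Lemma 2.** *On $\mathcal D$,*
$$\langle\nabla W,b\rangle\le\tilde O(N^{-1}),\qquad\langle\nabla L,b\rangle\le-2K_1^{-2}\|\nabla L\|_F^2+\tilde O(N^{-3/8}).$$

*Proof.* Let $v=\Lambda\mu$. Its derivative along $b$ is
$$\dot v=\Lambda\dot\mu-\Lambda\dot\Sigma v=(\nabla_\mu F-2G\mu)-\kappa\Lambda v-\kappa(\mu^\top\Lambda\mu)v.$$
The last two terms have nonpositive inner product with $v$. By (A1), $\nabla_\mu F(0,\Sigma)=0$, and by (3), $2G=\nabla_\mu^2F$. Taylor's theorem gives $\nabla_\mu F-2G\mu=\tilde O(|\mu|^2)$. Hence $\langle\nabla W,b\rangle\le\tilde O(|v|^3)\le\tilde O(N^{-9/8})$.

Next,
$$\nabla L=-G(0,\Sigma)+\tfrac\kappa2(\Lambda-\Lambda^2).\tag{7}$$
So the covariance component of $b(0,\Sigma)$ is $-2\Sigma(\nabla L)\Sigma$. Its inner product with $\nabla L$ is at most $-2K_1^{-2}\|\nabla L\|_F^2$. Replacing $0$ by $\mu$ costs $\tilde O(|\mu|)=\tilde O(N^{-3/8})$. ∎

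**Lemma 3.** *If $\theta\in\mathcal D$ and $\|\nabla L\|_F\le\kappa$, then $\theta$ is $\epsilon$-stationary.*

*Proof.* The two conditions on the mean hold because $\mu=\tilde O(N^{-3/8})$. Write $G=G(0,\Sigma)$. Since $x-x^2\le1/4$, equation (7) gives $G\preceq\frac98\kappa\mathbb I\preceq\epsilon\mathbb I$.

Equation (7) also gives $\frac\kappa2(\Lambda^2-\Lambda)\preceq(K_0+1)\mathbb I$, so $\|\Lambda\|\le1+\sqrt{2(K_0+1)/\kappa}$. Therefore
$$\langle G,\Sigma\rangle=\tfrac\kappa2(k-\operatorname{tr}\Lambda)-\langle\nabla L,\Sigma\rangle\ge-k\sqrt{\kappa(K_0+1)/2}-\kappa K_0\ge-\epsilon.$$
Together these bounds imply (5). ∎

We can now prove the general guarantee.

**Theorem 1.** *Let (A1) and (A2) hold, together with (A3) for Algorithm 2. There is $N=\operatorname{poly}(k,B,1/\epsilon,1/\delta)$ for which either algorithm uses polynomially many evaluations and returns an $\epsilon$-stationary model with probability at least $1-\delta$.*

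*Proof.* In the truncated run, let $\theta^{(j)}$ be the model at the start of round $j\ge0$. Let $j_*$ be the first $j$ with $\theta^{(j)}\notin\mathcal D$. For $j<j_*$, Lemma 1 gives $|\Delta|^2=\eta\,\tilde O(N^{-1})$. By Taylor's theorem, the conditional mean increment of $V\in\{L,W\}$ is $\eta(\langle\nabla V,b\rangle+\tilde O(N^{-1}))$.

We apply Lemma 2 and sum over the rounds. Since $\eta\bar\jmath\le T_0+1=\tilde O(1)$,
$$\mathbb E\,W(\theta^{(\bar\jmath\wedge j_*)})\le\tilde O(N^{-1}),$$
$$\mathbb E\,L(\theta^{(\bar\jmath\wedge j_*)})+\frac{2\eta}{K_1^2}\sum_{j<\bar\jmath}\mathbb E\Big[\mathbf 1\{j<j_*\}\|\nabla L(\theta^{(j)})\|_F^2\Big]\le L(\mathbb I)+\tilde O(N^{-3/8})\le L_0.$$
Markov's inequality now bounds three events.

- The run leaves $\mathcal D$ through the constraint on $W$ with probability at most $\tilde O(N^{-1/4})\le\delta/4$.
- It leaves through the constraint on $L$ with probability at most $L_0/L_1=\delta/4$.
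- The returned round precedes $j_*$ and has $\|\nabla L\|_F>\kappa$ with probability at most $K_1^2L_0/(2T_0\kappa^2)=\delta/4$.

Truncation accounts for another $\delta/4$. Outside these events, Lemma 3 applies. ∎

### 3.1 Computational Complexity

Algorithm 2 uses $O(T_0N^5)$ evaluations and retains one bit from each. Its covariance update is a scaling followed by a rank-one addition. Maintaining a Cholesky factor therefore takes $O(k^2)$ memory and $O(k^2)$ arithmetic operations per iteration. Algorithm 1 uses $O(T_0N^3)$ evaluations. The polynomials have high degree, and we have not tried to reduce it.

## 4 Results on Benchmark Problems

We apply Theorem 1 to four problems. In each statement, "the CE method returns" means that either algorithm does so with probability at least $1-\delta$. The number of evaluations is polynomial in $k$, $1/\epsilon$, $1/\delta$ and the bounds listed in the setup. The parameters depend on the instance only through these quantities.

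### 4.1 Problem 1: Maximum Cut

**Setup:** A black box evaluates
$$h(x)=b_0+\sum_{i<j}b_{ij}x_ix_j,\qquad x\in\{\pm1\}^k,\qquad|b_0|\le1,\quad\sum_{i<j}|b_{ij}|\le1.$$

**Goal:** To maximize $h$.

**Objective:** With $\omega$ standard normal in $\mathbb R^k$, let
$$H(z,\omega)=h\big(\operatorname{sgn}(z+\sigma\omega)\big)-\frac M6\sum_i(z_i^2-3)^2.\tag{8}$$
In RL terms, $z$ parametrizes a stochastic policy for $k$ binary decisions. The second term is a double-well penalty that does not depend on the instance. The value of $h$ may be replaced by any unbiased estimate bounded by a constant, such as the reward of an episode.

Put $q=1/(1+\sigma^2)$ and $A(r)=\arccos(qr)$.

**Lemma 4.** *Let $\epsilon_1\in(0,1)$. For a suitable $M$, and with cost polynomial also in $\sigma$, $1/\sigma$ and $1/\epsilon_1$, the CE method returns a model $\theta$ whose correlation matrix $R$ satisfies*
$$\sum_{i<j}b_{ij}A'(R_{ij})(R'_{ij}-R_{ij})\ge-\epsilon_1\qquad\text{for all }R'\in\mathcal E,\tag{9}$$
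$$\mathbb E_\theta[h(\operatorname{sgn}z)]\ge b_0+\frac2\pi\sum_{i<j}b_{ij}\arcsin R_{ij}-\epsilon_1.\tag{10}$$

*Proof.* Let $e(t)=\mathbb E\operatorname{sgn}(t+\sigma\omega_1)$. This function is odd, with $|e|\le1$, $|e'|\le1/\sigma$ and $|e''|\le1/\sigma^2$. The first term of (8) has mean $b_0+\sum b_{ij}e(z_i)e(z_j)$, whose Hessian has norm at most $2/\sigma^2$. So (A1) and (A2) hold with $p=4$ and $B=\operatorname{poly}(k,M,1/\sigma)$.

Take an $\epsilon'$-stationary model from Theorem 1. Under a centered Gaussian, the penalty has mean $\frac M2\sum_i(\Sigma_{ii}-1)^2+Mk$. Hence
$$G(0,\Sigma)=G_1-M\operatorname{diag}(\Sigma_{ii}-1),\qquad\|G_1\|\le\sigma^{-2}.$$

We first show that the variances are close to $1$. Let $\ell=1+\sigma^{-2}$, take $M\ge12k\ell$, and put $y_i=\Sigma_{ii}-1-\ell/M$. Condition (5) implies $G\preceq\epsilon'\mathbb I$ and $\langle G,\Sigma\rangle\ge-\epsilon'$. The first inequality gives $y_i\ge-2\ell/M$, and the second gives $\sum_i\Sigma_{ii}y_i\le1/M$. Each negative term of this sum is at least $-4\ell/M$, so each positive $y_i$ is at most $(1+4k\ell)/M$. Thus
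$$|\Sigma_{ii}-1|\le6k\ell/M\le\tfrac12.$$

Now let $\Sigma'$ have correlation matrix $R'$ and the same diagonal as $\Sigma$. The mean penalty is constant on the segment from $\Sigma$ to $\Sigma'$. By (1), condition (5) reads
$$\frac2\pi\sum_{i<j}b_{ij}\frac{q_{ij}(R'_{ij}-R_{ij})}{\sqrt{1-q_{ij}^2R_{ij}^2}}\le\epsilon'(1+2k),\qquad q_{ij}^2=\frac{\Sigma_{ii}\Sigma_{jj}}{(\Sigma_{ii}+\sigma^2)(\Sigma_{jj}+\sigma^2)}.$$
Here $1-q_{ij}^2\ge\sigma^2/(2+\sigma^2)$. Replacing each $q_{ij}$ by $q$ therefore changes the left side by at most $\operatorname{poly}(k,\sigma,1/\sigma)/M$. Polynomially large $M$ and $1/\epsilon'$ give (9).

By Pinsker's inequality, the model is within total variation distance $\epsilon'/2$ of its centered version. The range of $h$ has length at most $2$, so (1) gives (10). ∎

**Theorem 2.** *For suitable $\sigma$ and $M$, the CE method returns a model $\theta$ whose correlation matrix is within $\epsilon$ of optimal for the semidefinite program*
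$$\max_{R\in\mathcal E}\ b_0+\sum_{i<j}b_{ij}R_{ij}.$$
*If $h$ is the cut function of a graph with nonnegative weights of total $1$, then*
$$\mathbb E_\theta[h(\operatorname{sgn}z)]\ge\alpha_{\rm GW}\max h-\epsilon.$$
*If $h(x)=x^\top Qx$ with $Q\succeq0$ and $\sum_{i,j}|Q_{ij}|=1$, the same holds with $2/\pi$ in place of $\alpha_{\rm GW}$.*

In these two cases, $\max h\ge1/2$ and $\max h\ge\operatorname{tr}Q\ge1/k$, respectively. The additive error can therefore be absorbed into the ratio.

*Proof.* Choose $\sigma$ so that $q=\sqrt\epsilon/3$, and let $\epsilon_1=q\epsilon/4$. On $[-1,1]$, we have $1\le-A'/q\le1+q^2$. So (9) gives, for every $R'\in\mathcal E$,
$$\sum_{i<j}b_{ij}(R'_{ij}-R_{ij})\le\epsilon_1/q+2q^2\le\epsilon/2.$$
This is the first claim. For the others, take $R'=x^*x^{*\top}$ for a maximizer $x^*$ of $h$, and apply (2) to (10). ∎

### 4.2 Problem 2: Minimum Cut

**Setup:** The black box and the objective (8) are as before. We assume that there are an index $i_0$ and signs $s_i$ such that
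$$s_is_jb_{ij}\ge0\qquad\text{for all }i,j\ne i_0.\tag{11}$$
The algorithm knows neither $i_0$ nor the signs.

**Goal:** To find a global maximizer of $h$.

The negative of an $s$–$t$ cut function satisfies (11), on putting $x_s=x_{i_0}$ and $x_t=-x_{i_0}$. These problems are multi-modal. For example, $r$ disjoint triangles with every vertex joined to $t$ have $2^r$ cuts that are strict local minima under single vertex moves. Standard single-objective evolutionary algorithms need exponential expected time on some minimum cut instances [21].

The SDP of Theorem 2 is not exact here. We instead take $\sigma$ small and use the non-linearity of $A$. The next lemma plays the role that convexity of the Lovász extension [26] plays in the classical theory. Define
$$U(u)=\arccos(q\cos u)-\arccos q.$$
This function is smooth, even and strictly increasing on $[0,\pi]$, and $U(\pi)-U(u)=U(\pi-u)$. For $u\in[0,\pi]$, a target $u^*\in\{0,\pi\}$ and $\tau\in[0,1)$, define $u^\tau\in[0,\pi]$ by
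$$U(u^\tau)=(1-\tau)U(u)+\tau U(u^*).$$

**Lemma 5.** *For all $u,v\in[0,\pi]$ and all targets $u^*,v^*\in\{0,\pi\}$,*
$$U(u^\tau-v^\tau)\le(1-\tau)\,U(u-v)+\tau\,U(u^*-v^*).$$

*Proof.* Let $r=U/U'$ on $(0,\pi)$, with $r(0)=0$. Direct differentiation gives
$$\frac{xU''(x)}{U'(x)}=x\cot x\cdot\frac{1-q^2}{1-q^2\cos^2x}.$$
On $(0,\pi/2)$, both factors are positive and decreasing. On $(\pi/2,\pi)$, the first is negative and decreasing, while the second is positive and increasing. So the product decreases on $(0,\pi)$.

The ratio $uU'(u)/U(u)$ is the average of $1+xU''(x)/U'(x)$ over $(0,u)$ with weight $U'(x)$, so it decreases too. Hence $r(u)/u$ increases, and
$$r(x)+r(y)\le r(x+y)\qquad(x,y\ge0,\ x+y<\pi).\tag{12}$$

Put $\tau=1-e^{-t}$, and write $u,v$ for the moving points. For $t>0$, neither point lies at the endpoint opposite to its target. We have $\dot u=-r(u)$ if $u^*=0$ and $\dot u=r(\pi-u)$ if $u^*=\pi$, and likewise for $v$. With $g=u-v$, it suffices to prove
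$$U'(g)\,\dot g\le U(u^*-v^*)-U(g)\qquad(t>0),$$
since integrating this inequality gives the lemma.

By symmetry, assume $g\ge0$. If $g=0$, the left side vanishes and the right side is nonnegative. If $g=\pi$, both points are at their targets and both sides vanish. Otherwise, divide by $U'(g)=U'(\pi-g)>0$. We need $\dot g\le-r(g)$ when the targets agree, and $\dot g\le r(\pi-g)$ when they differ. These bounds follow from (12):

| $(u^*,v^*)$ | $\dot g$ | Upper bound |
|---|---|---|
| $(0,0)$ | $r(v)-r(u)$ | $-r(g)$ |
| $(\pi,\pi)$ | $r(\pi-u)-r(\pi-v)$ | $-r(g)$ |
| $(\pi,0)$ | $r(\pi-u)+r(v)$ | $r(\pi-g)$ |
| $(0,\pi)$ | $-r(u)-r(\pi-v)$ | $0$ |

This completes the proof. ∎

**Theorem 3.** *Let (11) hold. For suitable $\sigma$ and $M$, the CE method returns a model $\theta$ with*
$$\mathbb E_\theta[h(\operatorname{sgn}z)]\ge\max h-\epsilon.$$
*In particular, for a graph with nonnegative integer weights of total $\bar w$, it returns in time $\operatorname{poly}(k,\bar w,1/\delta)$ a model whose sample is an exact minimum $s$–$t$ cut with probability at least $1/2$.*

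*Proof.* Choose $\sigma$ so that $q=\cos(\epsilon/4)$. On $[-1,1]$, we then have $A'\le-1/2$ and $|A''|\le C:=\sin^{-3}(\epsilon/4)$. Let $R$ satisfy (9) and (10).

Since $A'$ is even and $\arcsin$ is odd, multiplying both $b_{ij}$ and $R_{ij}$ by $s_is_j$ preserves (9), the right side of (10) and $\max h$. So we may assume that $i_0=1$ and that $b_{ij}\ge0$ for $i,j\ge2$. Choose a maximizer $x^*$ with $x^*_1=1$.

*A comparison matrix.* Let $u_i=\arccos R_{1i}$, with target $u_i^*=\arccos x_i^*$. Put $\tau=\sqrt{\epsilon_1}$ and
$$R'_{ij}=\cos(u_i^\tau-u_j^\tau),\qquad D_{ij}=A(x_i^*x_j^*)-A(R_{ij})\in[-\pi,\pi].$$
The matrix $R'$ is the Gram matrix of unit vectors in the plane, so $R'\in\mathcal E$. The triangle inequality on the sphere gives $R_{ij}\le\cos(u_i-u_j)$. Since $A$ decreases, Lemma 5 yields
$$A(R'_{ij})-A(R_{ij})\le\tau D_{ij}.\tag{13}$$
For $i=1$, equality holds, because $u_1^\tau=0$.

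*Linearization.* Let $\Delta_{ij}=R'_{ij}-R_{ij}$. By (13), $\Delta_{ij}\ge-2\pi\tau$. There are two cases.

- If $|\Delta_{ij}|\le2\pi\tau$, then $A'(R_{ij})\Delta_{ij}$ is within $20C\tau^2$ of the left side of (13). By the equality in (13), every pair with $i=1$ is in this case.
- If $\Delta_{ij}>2\pi\tau$, then $A'(R_{ij})\Delta_{ij}<-\pi\tau\le\tau D_{ij}$.

Only pairs with $i=1$ can have $b_{ij}<0$. So (9) gives
$$-\tau^2\le\sum_{i<j}b_{ij}A'(R_{ij})\Delta_{ij}\le\tau\sum_{i<j}b_{ij}D_{ij}+20C\tau^2.$$
Thus $\sum b_{ij}D_{ij}\ge-(1+20C)\tau$.

*Removing the noise.* The number $A(\cos u)$ is the hypotenuse of a spherical right triangle with legs $u$ and $\epsilon/4$. Hence $|A(r)-\arccos r|\le\epsilon/4$ for all $|r|\le1$. By (10),
$$\mathbb E_\theta[h(\operatorname{sgn}z)]\ge h(x^*)-\frac2\pi\Big(\frac\epsilon2+(1+20C)\tau\Big)-\tau^2.$$
A polynomially small $\tau$ proves the first claim.

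For the second, divide the weights by $\bar w$ and take $\epsilon=1/(2\bar w)$. Every non-optimal cut loses at least $1/\bar w$, so Markov's inequality applies. ∎

### 4.3 Problem 3: An Indefinite Quadratic with a Power Penalty

**Setup:** For a fixed $p>2$, the black box evaluates $\mathcal H(z)=z^\top Qz-\sum_i|z_i|^p$, where $Q$ is symmetric and $\|Q\|\le a$.

**Goal:** To maximize $\mathcal H$ itself, with no decoding, rounding or added penalty.

Let $m_p$ be the $p$-th absolute moment of a standard normal, and let $c_p=m_p^{-2/(p-2)}$. Thus $c_4=1/3$.

**Theorem 4.** *The CE method returns a model $\theta$ with $\mathbb E_\theta[\mathcal H]\ge c_p\max\mathcal H-\epsilon$.*

*Proof.* We have $\mathcal H(z)\le k(a+1)^{p/(p-2)}-|z|^2$, and (A1) and (A2) hold with $B=\operatorname{poly}(k,a)$. By (A2), a maximizer $z^*$ has $|z^*|^2\le2B^2$. The function
$$F(0,\Sigma)=\langle Q,\Sigma\rangle-m_p\sum_i\Sigma_{ii}^{p/2}$$
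is concave. At $\Sigma'=c_pz^*z^{*\top}$, it equals $c_p\mathcal H(z^*)$, because $m_pc_p^{p/2}=c_p$. By concavity and (5), an $\epsilon'$-stationary model has $F(\theta)\ge c_p\mathcal H(z^*)-\epsilon'(2+2B^2)$. Apply Theorem 1. ∎

**Remark 1.** By homogeneity, $\max\mathcal H$ is a constant multiple of $(\max_{\|x\|_p\le1}x^\top Qx)^{p/(p-2)}$. Approximating the inner maximum within any constant factor below $m_p^{2/p}$ is NP-hard [17]. So it is NP-hard to achieve any constant ratio above $c_p$.

**Remark 2.** Local optimality gives less. Take $p=4$ and $k=2$. Let $Q$ have eigenvalue $2$ on $(1,1)$ and eigenvalue $a<6$ on $(1,-1)$. Then $(1,1)$ is a strict local maximum of value $2$. The other eigendirection reaches $a^2/2$, which tends to $18$ as $a\to6$.

### 4.4 Problem 4: Prediction with a Non-linear Architecture

**Setup:** The value function $V^\pi$ of a policy is approximated by $V_z(s)=(\phi(s)^\top z)^2$. An evaluation draws a state $s\sim\nu$ and a Monte-Carlo return $Y$ with $\mathbb E[Y\mid s]=V^\pi(s)$. It reveals $H=-(Y-V_z(s))^2$. We assume that $|\phi|\le1$, $|Y|\le a$ and $\mathbb E_\nu[\phi\phi^\top]\succeq\mathbb I/a$.

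**Goal:** To match the global minimum of the non-convex error $\|V^\pi-V_z\|_\nu^2$.

**Theorem 5.** *The CE method returns a model for which $\widehat V(s)=3\,\phi(s)^\top\Sigma\,\phi(s)$ satisfies*
$$\|V^\pi-\widehat V\|_\nu^2\le\min_z\|V^\pi-V_z\|_\nu^2+\epsilon.$$

*Proof.* We have $\mathcal H(z)\le a^2-|z|^4/(2a^2)$, and (A1) and (A2) hold with $p=4$ and $B=\operatorname{poly}(a)$. A centered Gaussian satisfies $\mathbb E(\phi^\top z)^4=3(\phi^\top\Sigma\phi)^2$. Hence
$$F(0,\Sigma)=\text{const}-\tfrac13\|V^\pi-3\phi^\top\Sigma\phi\|_\nu^2,$$
which is concave. Let $z^*$ minimize the error, so that $|z^*|^2\le2B^2$. For an $\epsilon'$-stationary model, (5) with $\Sigma'=z^*z^{*\top}/3$ bounds the excess error by $\epsilon'(3+2B^2)$. Apply Theorem 1. ∎

The predictor $\widehat V$ is a scaled average of $V_z$ over the centered model. It need not have the form $V_z$.

## 5 Conclusion and Future Work

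We proved that the Gaussian CE method has polynomial time guarantees on worst-case multi-modal problems. It matches the best possible ratios on Max-Cut and two related problems, under the hardness results cited above, and it finds minimum cuts exactly. The useful information resides in the covariance, before the model concentrates at a point. The mixture distribution and the threshold recursion of [1] each have a definite role: the first enforces the semidefinite condition (5), and the second makes selection linear in the objective.

The results need an even objective and weak selection, and the cut results use the objective (8). They do not cover order-statistic selection on noiseless scores. The minimum cut bound is polynomial in the weights rather than in their bit length. Theorem 5 uses Monte-Carlo returns, so it does not settle the minimization of a non-linear projected Bellman error proposed in [1]. Removing these restrictions, and finding step-sizes of practical size, are left for future work.
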